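\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ezerof}{\mathbf{E}_0^f}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Generic Uniqueness and the $\Pzero$ Property]{Generic Uniqueness and the $\Pzero$ Property: Analytic Smoothings of Complementarity Problems, Folds, and an Exact Descartes Rule for One Nondegenerate Root}
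\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stone's conjecture, recently proved by Miri and Effati, says that generic uniqueness in the linear complementarity problem forces the $\Pzero$ property, provided that feasibility implies solvability. The proviso cannot be removed, and the minimal obstructions are the signed Hamiltonian cycles isolated by Cao. We determine what generic uniqueness alone implies once the problem is smoothed.

Let $\phi_1,\dots,\phi_n$ be analytic decreasing bijections of $(0,\infty)$ with positive second derivatives. We prove that the system $(Mz+q)_i=\phi_i(z_i)$ has at most one solution for almost every $q$ if and only if each irreducible diagonal block of $M$ is a $\Pzero$-matrix or belongs to one of two explicit families. One family has order two. The other consists of scaled network matrices and occurs only for the curves $e^{-\alpha z}+e^{-\beta w}=1$. The main step is a classification of the generalized polynomial systems $\sum_k\kappa_kX^{b_k}a_k=y$, with real exponents and Jacobian determinant not identically zero, that have at most one nondegenerate positive root for all $\kappa>0$ and all $y$. They are exactly the block triangular systems in which each block either satisfies the sign condition of the multivariate Descartes rule of M\"uller et al.\ or becomes linear after monomial transformations.
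\end{abstract}

\maketitle

\section{Introduction}

Given $M\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem (LCP) is the system
\[
 w=Mz+q,\qquad z,w\ge0,\qquad z_iw_i=0\quad(1\le i\le n).
\]
Three matrix classes are relevant here (see \cite{CPS}):
\begin{itemize}
\item $M\in\Pzero$ if no principal minor of $M$ is negative;
\item $M\in\Qzero$ if the system is solvable for every $q$ for which its linear constraints are consistent;
\item $M\in\Ezerof$ (\emph{fully semimonotone}) if the solution is unique for every $q$ in the interior of a full-dimensional complementary cone. Equivalently, all principal pivot transforms of $M$ are semimonotone \cite[Theorem~6.6.6]{CPS}.
\end{itemize}
Stone \cite{Stone} conjectured that $\Ezerof\cap\Qzero\subseteq\Pzero$. Murthy and Parthasarathy \cite{MP} proved this for $n\le4$, Cao \cite{Cao} for $n\le6$, and Miri and Effati \cite{ME} for all $n$. Cao's first step reduces a minimal negative minor, by pivoting and scaling, to a \emph{signed Hamiltonian cycle}: a matrix whose only nonzero entries are signs $\pm1$ in the cyclic positions $(i,i+1)$, with a positive even number of plus signs. That step does not need $\Qzero$, and all these cycles lie in $\Ezerof\setminus\Pzero$. They leave the following question.

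\medskip
\noindent\textbf{Question.} \emph{What does generic uniqueness, with no solvability hypothesis, say about the signs of the minors?}
\medskip

We answer it for the smooth systems that replace the LCP in interior-point and smoothing methods. A \emph{smoothing function} is a real-analytic decreasing bijection $\phi:(0,\infty)\to(0,\infty)$ with $\phi''>0$. For fixed $M$ and fixed smoothing functions $\phi_i$, consider the family of systems
\begin{equation}\label{eq:smooth}
 (Mz+q)_i=\phi_i(z_i)\quad(1\le i\le n),\qquad z>0,
\end{equation}
with parameter $q\in\R^n$. The choice $\phi_i(t)=\mu/t$ gives the central path equations \cite{KMNY}. We call $\phi$ \emph{exponential}, with parameters $\alpha,\beta>0$, if its graph is the curve $e^{-\alpha z}+e^{-\beta w}=1$. For $\alpha=\beta$ this is the neural network smoothing of Chen and Mangasarian \cite{CM}.

The exponential case leads to a second and much wider family. For matrices $A,B\in\R^{n\times m}$ with columns $a_k,b_k$, consider
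\begin{equation}\label{eq:exp}
 F_\kappa(x):=\sum_{k=1}^m\kappa_k\,e^{\ip{b_k}{x}}\,a_k=y,\qquad x\in\R^n,
\end{equation}
with parameters $\kappa\in\R^m_{>0}$ and $y\in\R^n$. Under $X_i=e^{x_i}$, its roots are the positive roots of a polynomial system with real exponents.

A root is \emph{nondegenerate} if the Jacobian is nonsingular there. A family has the \emph{uniqueness property} if none of its members has two nondegenerate roots. For \eqref{eq:smooth} and \eqref{eq:exp} this is equivalent to almost every member having at most one root, by Sard's theorem and the persistence of nondegenerate roots.

Sufficient conditions are well known. For \eqref{eq:smooth} it suffices that $M\in\Pzero$; compare \cite{SW,KMNY}. For \eqref{eq:exp}, M\"uller, Feliu, Regensburger, Conradi, Shiu and Dickenstein \cite{MFRCSD} showed that a sign condition on maximal minors is equivalent to injectivity of all the maps $F_\kappa$. They recognized it as a partial multivariate form of Descartes' rule of signs. These conditions are not necessary for the uniqueness property, because injectivity may fail only along curves of degenerate roots. A similar phenomenon separates $\Ezerof$ from $\Pzero$. We determine exactly when it occurs in \eqref{eq:smooth} and \eqref{eq:exp}.

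\subsection{Main Results}

Write $A_S$ for the columns of $A$ indexed by $S\subseteq[m]=\{1,\dots,m\}$, and $\bar S=[m]\setminus S$. The Jacobian of $F_\kappa$ at $x$ is $J(c)=A\diag(c)B^T$, where $c_k=\kappa_ke^{\ip{b_k}{x}}$. Its determinant is
\[
 \Delta(c)=\sum_{|S|=n}\det A_S\,\det B_S\prod_{k\in S}c_k .
\]
If $\Delta\equiv0$ there are no nondegenerate roots, so by a \emph{pair} $(A,B)$ we always mean one with $\Delta\not\equiv0$. Then $\rk A_S+\rk B_{\bar S}\ge n$ for every $S$, and we call $S$ \emph{tight} if equality holds. A pair is
\begin{itemize}
\item \emph{irreducible} if its only tight sets are $\emptyset$ and $[m]$;
\item \emph{coherent} if all nonzero coefficients of $\Delta$ have the same sign, which is the condition of \cite{MFRCSD};
\item \emph{linear} if there are affinely independent points $p_0,\dots,p_n\in\R^n$ and a decomposition $\R^n=U_0\oplus\dots\oplus U_n$, with zero summands allowed, such that each $k$ satisfies $a_k\in U_i$ and $b_k=p_j-p_i$ for some $i,j$.
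\end{itemize}
For a linear pair, multiplying the $U_i$-component of \eqref{eq:exp} by $e^{\ip{p_i}{x}}$ gives $n$ homogeneous linear equations in the $n+1$ quantities $e^{\ip{p_j}{x}}$.

A \emph{fold} of a smooth map $G$ between open subsets of $\R^n$ is a point where $DG$ has rank $n-1$ and $\ip{\xi}{D^2G(v,v)}\ne0$, with $v$ and $\xi$ spanning the right and left kernels of $DG$. Our first theorem says that, for an irreducible pair, only linearity can prevent a change of sign of the Jacobian from producing a fold.

\begin{theorem}[Fold or Linear]\label{thm:fold}
Let $(A,B)$ be an irreducible pair, and let $\Omega\subseteq\R^m_{>0}$ be a convex open set on which $\Delta$ takes both signs. Then either $(A,B)$ is linear, or $F_c$ has a fold at $x=0$ for some $c\in\Omega$.
\end{theorem}

Every pair breaks into irreducible ones. Choose a maximal chain $\emptyset=S_0\subsetneq\dots\subsetneq S_r=[m]$ of tight sets, and let $V_j$ and $W_j$ be the column spaces of $A_{S_j}$ and $B_{\bar S_j}$. The $j$th \emph{block} consists of the images of $a_k$ in $V_j/V_{j-1}$ and of $b_k$ in $W_{j-1}/W_j$, for $k\in S_j\setminus S_{j-1}$. The two quotients have equal dimension. Blocks of dimension zero are discarded.

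\begin{theorem}[Exact Rule for One Root]\label{thm:rule}
For a pair $(A,B)$ the following are equivalent:
\begin{enumerate}
\item[(a)] the family \eqref{eq:exp} has the uniqueness property;
\item[(b)] in every member of the family, an isolated root is nondegenerate and is the only root;
\item[(c)] every block of $(A,B)$ is coherent or linear.
\end{enumerate}
\end{theorem}

In Descartes' own setting only the exponents and the signs of the coefficients are given. Let $E_i^+,E_i^-\subset\R^n$ be disjoint nonempty finite sets with union $E_i$, and consider the family
\begin{equation}\label{eq:signs}
 f_i^+(x)=f_i^-(x)\quad(1\le i\le n),\qquad f_i^\pm(x)=\sum_{b\in E_i^\pm}\kappa_{i,b}\,e^{\ip{b}{x}},\qquad \kappa_{i,b}>0 .
\end{equation}
Theorem~\ref{thm:rule} decides its uniqueness property for all supports: introduce unknowns $t_i$ and apply the theorem to the $2n$ equations $e^{t_i}f_i^\pm(x)=y_i^\pm$. For irreducible supports the answer takes a simple form.

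\begin{theorem}[Prescribed Signs]\label{thm:signs}
Suppose that, for every $k\ge1$, the differences within any $k$ of the sets $E_i$ span a space of dimension at least $\min(k+1,n)$. Then \eqref{eq:signs} has the uniqueness property if and only if one of the following holds:
\begin{enumerate}
\item[(i)] the nonzero determinants $\det(b_1^+-b_1^-,\dots,b_n^+-b_n^-)$, with $b_i^\pm\in E_i^\pm$, all have the same sign;
\item[(ii)] the sets $E_i$ can be translated into a common set of $n+1$ points.
\end{enumerate}
\end{theorem}

We now return to complementarity. Take a directed tree with arcs $1,\dots,n$, and for each $i$ choose a path in the tree that starts at the tail of arc $i$. Let row $i$ of a matrix have entry $+1$ or $-1$ in column $j$ if this path traverses arc $j$ forwards or backwards, and $0$ otherwise. We call the result an \emph{anchored network matrix}. For example, a star with all arcs directed outwards yields every permutation matrix. The \emph{blocks} of a square matrix are the irreducible diagonal blocks of its Frobenius normal form; every $1\times1$ matrix counts as irreducible.

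\begin{theorem}[Uniqueness without $\Qzero$]\label{thm:lcp}
Let $M\in\R^{n\times n}$ and let $\phi_1,\dots,\phi_n$ be smoothing functions. The family \eqref{eq:smooth} has the uniqueness property if and only if every block $M_{II}$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $M_{II}\in\Pzero$;
\item[(ii)] $I=\{i,j\}$, $M_{II}=\left(\begin{smallmatrix}0&a\\ b&0\end{smallmatrix}\right)$ with $a,b>0$, and $\phi_j(\phi_i(t)/a)=bt$ for all $t>0$;
\item[(iii)] each $\phi_i$ with $i\in I$ is exponential, with parameters $\alpha_i,\beta_i$, and $(\beta_iM_{ij}/\alpha_j)_{i,j\in I}$ is an anchored network matrix.
\end{enumerate}
In that case, for every $q$, an isolated root is nondegenerate and is the only root.
\end{theorem}

\begin{corollary}[Central Paths and Signed Cycles]\label{cor:cycles}\leavevmode
\begin{enumerate}
\item Fix $\mu>0$. The equations $z_i(Mz+q)_i=\mu$ have at most one positive solution for almost every $q$ if and only if each block of $M$ is a $\Pzero$-matrix or a positive multiple of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
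\item Let $M$ be one of Cao's signed Hamiltonian cycles. Some choice of smoothing functions gives \eqref{eq:smooth} the uniqueness property if and only if all signs of $M$ are positive.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The function $\mu/t$ is not exponential, and the identity in (ii) reduces to $a=b$.

(2) The matrix is irreducible with determinant $-1$. If all signs are positive, (iii) applies with $\alpha_i=\beta_i=1$. Otherwise (i) and (ii) fail, and (iii) would make $M$ itself an anchored network matrix. A plus sign in row $i$ would then say that arcs $i$ and $i+1$ have the same tail, and a minus sign that arc $i+1$ ends at the tail of arc $i$. Going around the cycle would give a nontrivial closed directed walk in a tree.
\end{proof}

The closest earlier results are over the complex numbers. Esterov and Gusev \cite{EG} classified the lattice supports of mixed volume one, and their answer is also block triangular with linear blocks. Esterov \cite{Esterov} classified the irreducible tuples of lattice supports with defective discriminant. For integer exponents and independent coefficients, Theorem~\ref{thm:fold} is essentially a real form of his result. Our theorem also allows real exponents and arbitrary vectors $a_k$, so that one parameter $\kappa_k$ may enter many equations. Its proof adapts the classical argument for projective biduality \cite{GKZ}; the idea of reading combinatorial structure off contact loci appears in Furukawa and Ito \cite{FI}. For bounds larger than one, see the optimal rule for circuits in \cite{BDF} and the recent upper bounds in \cite{Bihan}.

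\section{Preliminaries and Reduction to Irreducible Blocks}

We write \eqref{eq:smooth} as $G(z)=-q$, where $G(z)=Mz-\phi(z)$. In both \eqref{eq:smooth} and \eqref{eq:exp} the right-hand side is then a free parameter. Call a family \emph{tame} if it satisfies condition (b) of Theorem~\ref{thm:rule}. Tame families have the uniqueness property. Say that a family \emph{splits} if it has a member with a root $x$ such that arbitrarily close members have two nondegenerate roots arbitrarily close to $x$.

\begin{lemma}\label{lem:split}
If the map $G$, or one of the maps $F_\kappa$, has a fold, then the corresponding family splits.
\end{lemma}

\begin{proof}
Denote the map by $G$ in both cases, and change coordinates in the target so that $\xi$ is the first unit vector. At the fold, $DG_1=0$ and $DG_2,\dots,DG_n$ are independent. Fixing $G_2,\dots,G_n$ cuts out a curve with tangent $v$, along which $G_1$ has first derivative zero and second derivative $D^2G_1(v,v)\ne0$. Each nearby value of $G_1$ on one side of the critical value is therefore taken twice on the curve, with nonzero derivative.
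\end{proof}

\begin{lemma}[Block Reduction]\label{lem:blocks}
The blocks of a pair are irreducible pairs. For either \eqref{eq:smooth} or \eqref{eq:exp}:
\begin{enumerate}
\item if the family of every block is tame, the whole family is tame;
\item if the family of some block splits, the whole family lacks the uniqueness property.
\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{eq:exp}, put $T_j=S_j\setminus S_{j-1}$ and choose coordinates adapted to the flags $(V_j)$ and $(W_j)$. Equations and unknowns fall into groups $1,\dots,r$. For $k\in T_j$, the vector $a_k$ vanishes in the groups after $j$, and $b_k$ vanishes in the groups before $j$. Hence $J(c)$ is block triangular, and $\Delta$ is a nonzero constant times the product of the determinant polynomials of the blocks. None of these is identically zero. If $T\subseteq T_j$ is tight in block $j$, then $S_{j-1}\cup T$ is tight in $(A,B)$. By maximality of the chain, the blocks are irreducible.

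Write $x=(x^1,\dots,x^r)$. The equations of group $j$ involve only $x^j,\dots,x^r$. Once $x^{j+1},\dots,x^r$ are fixed, they form a member of the family of block $j$. Every member is obtained by a suitable choice of the parameters $(\kappa_{T_j},y^j)$, and these parameters do not occur in later groups. The same description holds for \eqref{eq:smooth}, with $M$ in block upper triangular form and parameters $q^j$. A root is nondegenerate exactly when it is nondegenerate in every group.

(1) Any root agrees with a given nondegenerate root in $x^r$, then in $x^{r-1}$, and so on. If a root is degenerate, let $j$ be the first group in which it is degenerate. By tameness $x^j$ is not isolated in that group. The nearby roots of group $j$ extend through groups $j-1,\dots,1$ by the implicit function theorem, so $x$ is not isolated.

(2) Every block has a member with a nondegenerate root: choose a point where the Jacobian is nonsingular and adjust the right-hand side. For \eqref{eq:smooth}, any sufficiently small $z>0$ will do. Working downwards from group $r$, choose the parameters so as to obtain a splitting root in block $j$ and nondegenerate roots in the other blocks. Perturb the parameters of group $j$ to obtain two nearby nondegenerate roots there. Both extend through the earlier groups by the implicit function theorem.
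\end{proof}

\begin{lemma}\label{lem:tame}
The family \eqref{eq:exp} is tame for coherent pairs and for linear pairs. The family \eqref{eq:smooth} is tame for $M\in\Pzero$.
\end{lemma}

\begin{proof}
For a coherent pair, $J(c)$ is nonsingular for all $c>0$. The mean value theorem, applied term by term, gives $F_\kappa(x)-F_\kappa(x')=J(c)(x-x')$ for some $c>0$. So each member has at most one root, and it is nondegenerate. The argument for $M\in\Pzero$ is the same, since $\det(M+\diag d)>0$ for $d>0$.

For a linear pair, $x\mapsto[e^{\ip{p_0}{x}}:\dots:e^{\ip{p_n}{x}}]$ is a diffeomorphism onto the open positive simplex of projective space. The roots are the points of this simplex that satisfy $n$ homogeneous linear equations. If these equations have rank $n$, there is at most one root and it is nondegenerate. Otherwise no root is isolated.
\end{proof}

The next lemma supplies the points at which we look for folds. The irreducibility statement in its proof is of a standard kind (compare \cite{Murota}). We prove it by isolating a single Hamiltonian cycle, in the spirit of \cite{Cao}.

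\begin{lemma}[Regular Zeros]\label{lem:regular}
Let $P$ be either $\det(N+\diag t)$ for an irreducible matrix $N$, or $\Delta$ for an irreducible pair. Suppose that $P$ takes both signs on a convex open set $\Omega$. Then the set $\cD$ of zeros of $P$ in $\Omega$ at which no partial derivative of $P$ vanishes is a nonempty smooth hypersurface.
\end{lemma}

\begin{proof}
The polynomial $P$ has degree at most one in each variable. The claim is clear for one variable, so assume there are at least two. Call $P$ \emph{decomposable} if $P=P_1(t_I)P_2(t_{\bar I})$ with $I$ and $\bar I$ nonempty, constant factors being allowed. Inverting some variables and clearing denominators does not affect this property. We show that $P$ is not decomposable.

In the matrix case, suppose it decomposes along $I$. In the digraph of $N$ choose an arc $i\to j$ from $I$ to $\bar I$, and a shortest path from $j$ to $i$, with vertex set $Z$. No arc skips forwards along this path, so the digraph induced on $Z$ has exactly one Hamiltonian cycle. Hence $\prod_{k\in Z}s_k$ has a nonzero coefficient in
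\[
 \log\det(\Id+\diag(s)N)=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\operatorname{tr}\bigl((\diag(s)N)^l\bigr).
\]
But decomposability makes this series a sum of a series in $s_I$ and a series in $s_{\bar I}$, a contradiction.

For a pair, choose $S$ with $\det A_S\det B_S\ne0$, and change coordinates so that $A=(\Id\;\,X)$ and $B=(\Id\;\,Y)$. By the Schur complement formula,
\[
 \Delta(c)=\det\bigl(N+\diag(c_S,1/c_{\bar S})\bigr)\prod_{k\notin S}c_k,
 \qquad N=\begin{pmatrix}0&X\\-Y^T&0\end{pmatrix}.
\]
In particular, coherence means $N\in\Pzero$. If no arc of $N$ leaves a set $Z$, then $\rk B_Z=|S\cap Z|$ and $\rk A_{\bar Z}=|S\setminus Z|$, so $\bar Z$ is tight. Thus $N$ is irreducible, and the matrix case applies.

Factors of $P$ must involve disjoint sets of variables. So $P$ is irreducible and depends on every variable, and it is therefore coprime to each $\partial_kP$. The algebraic sets $\{P=\partial_kP=0\}$ have codimension at least two. Removing them leaves $\Omega$ connected, and $P$ has a zero on what remains.
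\end{proof}

\begin{lemma}\label{lem:separate}
Let $(A,B)$ be a pair in which every $a_k$ is a signed unit vector, so that each term belongs to one equation, and every $b_k$ is nonzero. Suppose that for $0<l<n$ the exponents of any $l$ equations span a space of dimension greater than $l$. Then the pair is irreducible.
\end{lemma}

\begin{proof}
Let $\emptyset\ne S\subsetneq[m]$, and let $l<n$ be the number of equations with no term in $S$. Then $\rk A_S=n-l$. Also $\rk B_{\bar S}\ge l+1$, by hypothesis if $l>0$, and because $\bar S\neq\emptyset$ if $l=0$.
\end{proof}

\section{Contracted Curves and the Rule for One Root}

In this section products, quotients and functions of vectors in $\R^m$ are taken coordinatewise. If there is no fold, every point of $\cD$ gives a member of \eqref{eq:exp} with a curve of roots. We show that along this curve all the monomials are fractional linear functions of one parameter. Their zeros and poles will be the vertices of the required simplex.

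\begin{proof}[Proof of Theorem~\ref{thm:fold}]
Let $\cD\subset\Omega$ be the hypersurface of Lemma~\ref{lem:regular}. For $c\in\cD$ we have $\partial_k\Delta(c)=b_k^T\operatorname{adj}(J(c))\,a_k\ne0$, so $J(c)$ has rank $n-1$. Let $v$ and $\xi$ span its right and left kernels, and put
\[
 u=B^Tv,\qquad \lambda=A^T\xi,\qquad \ell=cu .
\]
Then $A\ell=0$ and $B(c\lambda)=0$. The gradient of $\Delta$ at $c$ is a multiple of $\lambda u$, so no coordinate of $\lambda$ or $u$ vanishes. Assume that $F_c$ has no fold at $0$ for any $c\in\cD$. This says that
\begin{equation}\label{eq:nofold}
 \sum_kc_k\lambda_ku_k^2=0\qquad(c\in\cD).
\end{equation}

\medskip
\noindent\textbf{Step 1: a curve of roots.}
Define
\[
 \Psi:\cD\times\R^n\to\R^m\times\R^n,\qquad \Psi(c,x)=(\kappa,y)=\bigl(c\,e^{-B^Tx},\,Ac\bigr).
\]
Its differential sends $(\dot c,\dot x)$ to
\begin{equation}\label{eq:dPsi}
 \dot\kappa=e^{-B^Tx}\bigl(\dot c-c\,B^T\dot x\bigr),\qquad \dot y=A\dot c .
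\end{equation}
A kernel vector satisfies $\dot c=c\,B^T\dot x$ and $J(c)\dot x=0$, so it is a multiple of $(cu,v)$. By \eqref{eq:nofold}, $cu$ is indeed tangent to $\cD$. Hence $\Psi$ has constant rank $m+n-2$.

Fix $c\in\cD$. By the constant rank theorem, $\Psi$ maps a neighbourhood of $(c,0)$ submersively onto a submanifold $\mathcal Y$ of codimension two. The fibre through $(c,0)$ is a curve $(c(s),x(s))$ with $x(0)=0$ and $x'(0)=v$. With $\zeta(s)=e^{B^Tx(s)}$ we have $c(s)=c\,\zeta(s)$ and $Ac(s)=Ac$. Thus
\begin{equation}\label{eq:curve}
 \log\zeta(s)\in\im B^T,\qquad c\,(\zeta(s)-1)\in\ker A .
\end{equation}

\medskip
\noindent\textbf{Step 2: the curve is fractional linear.}
Choose left kernel vectors $\xi(s)$ of $J(c(s))$ smoothly, with $\xi(0)=\xi$, and put $\lambda(s)=A^T\xi(s)$. At the point $(c(s),x(s))$, formula \eqref{eq:dPsi} gives
\[
 \ip{\lambda(s)\zeta(s)}{\dot\kappa}
 =\ip{\lambda(s)}{\dot c}-\ip{B(c(s)\lambda(s))}{\dot x}
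 =\ip{\xi(s)}{\dot y}.
\]
So for every small $s$ the vector $(\lambda(s)\zeta(s),-\xi(s))$ is normal to $\mathcal Y$ at the one point $\Psi(c,0)$. It follows that the vectors $(\lambda(s)\zeta(s),\lambda(s))$ lie in a fixed space of dimension at most two. Their value and derivative at $s=0$ are $(\lambda,\lambda)$ and $(\lambda'+\lambda u,\lambda')$, where $\lambda'=\lambda'(0)$. These are independent because $\lambda u\ne0$. Therefore
\[
 (\lambda(s)\zeta(s),\lambda(s))=\rho(s)\bigl[(\lambda,\lambda)+\sigma(s)(\lambda'+\lambda u,\lambda')\bigr]
\]
for smooth scalar functions with $\rho(0)=1$, $\sigma(0)=0$ and $\sigma'(0)=1$. Take $\sigma$ as the parameter and set $\tau=\lambda'/\lambda\in\R^m$. Then
\[
 \zeta=\frac{1+\sigma(\tau+u)}{1+\sigma\tau},\qquad c\,(\zeta-1)=\frac{\sigma\ell}{1+\sigma\tau}.
\]
Expanding \eqref{eq:curve} in powers of $\sigma$ shows that $(\tau+u)^p-\tau^p\in\im B^T$ and $\ell\tau^p\in\ker A$ for all $p\ge0$. By polynomial interpolation,
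\begin{equation}\label{eq:interp}
 g(\tau+u)-g(\tau)\in\im B^T,\qquad \ell\,g(\tau)\in\ker A
\end{equation}
for every function $g:\R\to\R$.

\medskip
\noindent\textbf{Step 3: a directed graph.}
Let $\Gamma$ be the directed multigraph whose vertices are the distinct numbers among the $\tau_k$ and $\tau_k+u_k$, and whose arc $k$ runs from $\tau_k$ to $\tau_k+u_k$. Let $\mathcal T_\Gamma\subseteq\R^m$ be its space of potential differences, that is, of vectors $\bigl(g(\text{head of }k)-g(\text{tail of }k)\bigr)_k$. Let $\mathcal L_\Gamma\subseteq\ker A$ consist of the vectors $\eta$ such that, for every vertex, the sum of $\eta_ka_k$ over the arcs leaving it is zero. By \eqref{eq:interp},
\[
 u\in\mathcal T_\Gamma\subseteq\im B^T,\qquad \ell\in\mathcal L_\Gamma\subseteq\ker A .
\]

Now let $(\tilde\ell,\tilde u)$ be any point of $\ker A\times\im B^T$ near $(\ell,u)$, and write $\tilde u=B^T\tilde v$. The point $\tilde c=\tilde\ell/\tilde u$ is near $c$ and satisfies $J(\tilde c)\tilde v=0$, so it lies in $\cD$. The preceding argument applies to it and yields a graph for $(\tilde\ell,\tilde u)$. Up to renaming vertices, only finitely many graphs can occur. So finitely many subspaces $\mathcal L_\Gamma\times\mathcal T_\Gamma$ cover an open subset of $\ker A\times\im B^T$, and for one of the graphs
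\begin{equation}\label{eq:graph}
 \mathcal L_\Gamma=\ker A,\qquad \mathcal T_\Gamma=\im B^T .
\end{equation}

For each vertex $i$ of this graph, let $U_i$ be the span of the $a_k$ over the arcs leaving $i$. The first equality in \eqref{eq:graph}, together with $\rk A=n$, says that $\R^n=\bigoplus_iU_i$.

Suppose the arcs could be divided into nonempty sets $S$ and $\bar S$ with no common vertex. Then \eqref{eq:graph} would give $\rk A_S+\rk A_{\bar S}=n=\rk B_S+\rk B_{\bar S}$, so $S$ and $\bar S$ would both be tight. Hence $\Gamma$ is connected. Since $\dim\mathcal T_\Gamma=n$, it has $n+1$ vertices, which we label $0,\dots,n$.

For each $x$, the vector $B^Tx$ comes from a unique potential vanishing at vertex $0$. Its value at vertex $i$ is linear in $x$, say $\ip{p_i}{x}$. An arc $k$ from $i$ to $j$ then has $b_k=p_j-p_i$ and $a_k\in U_i$. The $b_k$ span $\R^n$, so the $p_i$ are affinely independent. Thus $(A,B)$ is linear.
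\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Lemmas~\ref{lem:tame} and~\ref{lem:blocks}(1) give (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) holds because nondegenerate roots are isolated.

Suppose some block is neither coherent nor linear. Its determinant polynomial takes both signs on the positive orthant, since any one of its monomials can be made to dominate. By Theorem~\ref{thm:fold} and Lemma~\ref{lem:split} its family splits. Lemma~\ref{lem:blocks}(2) then shows that (a) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Let $C_i$ be the set of differences between a convex combination of $E_i^+$ and a convex combination of $E_i^-$, all weights being positive. For $g_i\in C_i$, the number $\det(g_1,\dots,g_n)$ is a combination with positive coefficients of all the determinants in (i). Each of those determinants is a limit of such numbers.

Assume (i). The gradient of $\log f_i^+-\log f_i^-$ always lies in $C_i$. If $x\ne x'$ are roots, Rolle's theorem gives vectors $g_i\in C_i$ orthogonal to $x-x'$. Then $\det(g_1,\dots,g_n)=0$, so all the determinants in (i) vanish and every root is degenerate. Hence the uniqueness property holds. Under (ii) the $n+1$ points are affinely independent, and the argument for linear pairs in Lemma~\ref{lem:tame} applies.

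Conversely, assume that the uniqueness property holds and (i) fails. Translate $E_i$ so that $0\in E_i^-$. For each nonzero $b\in E_i^\pm$, take a column $\pm e_i$ of $A$ and a column $b$ of $B$. The systems \eqref{eq:signs} are then the members of \eqref{eq:exp} with $y>0$. As $c$ ranges over
\[
 \Omega=\{c>0:Ac>0\},
\]
the rows of $J(c)$ range independently over the positive multiples of the elements of $C_1,\dots,C_n$. So $\Delta$ takes both signs on $\Omega$, and the pair is irreducible by Lemma~\ref{lem:separate}. A fold of $F_c$ at $0$ with $c\in\Omega$ has value $Ac>0$, and would give two nondegenerate roots for some $y>0$. By Theorem~\ref{thm:fold} the pair is therefore linear. Each $e_i$ lies in just one summand $U_j$, and for this $j$ we have $E_i+p_j\subseteq\{p_0,\dots,p_n\}$. This is (ii).
\end{proof}

\section{Classification for Smoothed Complementarity Problems}

For a smoothing function $\phi_i$, the map $z_i\mapsto d_i=-\phi_i'(z_i)$ is a decreasing analytic diffeomorphism of $(0,\infty)$. Define a positive analytic function $h_i$ by $h_i(d_i)=\phi_i''(z_i)$. The Jacobian of $G$ at $z$ is $M+\diag d$.

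Suppose that $M$ is irreducible and $M\notin\Pzero$. Then $P(d)=\det(M+\diag d)$ takes both signs on $\R^n_{>0}$. Let $\cD$ be the hypersurface of Lemma~\ref{lem:regular}. For $d\in\cD$, let $v$ and $\lambda$ span the right and left kernels of $M+\diag d$. The gradient of $P$ is a multiple of $(\lambda_iv_i)_i$, so neither vector has a zero coordinate. If $G$ has no fold, then
\begin{equation}\label{eq:nofoldG}
 \sum_i\lambda_iv_i^2\,h_i(d_i)=0\qquad(d\in\cD).
\end{equation}
This is impossible for $n=1$. We treat $n=2$ and $n\ge3$ separately.

\begin{lemma}[Order Two]\label{lem:two}
Let $M\notin\Pzero$ be irreducible of order two. If $G$ has no fold, then condition \textup{(ii)} of Theorem~\ref{thm:lcp} holds. Conversely, under that condition the family \eqref{eq:smooth} is tame.
\end{lemma}

\begin{proof}
Moving $z$ in the direction $v$ moves $d$ in the direction $(-h_i(d_i)v_i)_i$. So \eqref{eq:nofoldG} says that the kernel of $DG$ is tangent to the curve $\{z:d(z)\in\cD\}$. Hence $G$ is constant, equal to some $-q$, along an arc. The two curves
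\[
 \gamma_i=\{z\in\R^2:z_i>0,\ (Mz+q)_i=\phi_i(z_i)\}\qquad(i=1,2)
\]
contain this arc. Since $M_{12}M_{21}\ne0$, each $\gamma_i$ is an invertible affine image of the graph of $\phi_i$. It is thus a connected analytic curve, closed as a subset of $\R^2$. Two such curves with a common arc coincide.

Comparing the recession cones of their convex hulls gives
\[
 \{z_1\ge0,\ (Mz)_1\ge0\}=\{z_2\ge0,\ (Mz)_2\ge0\}.
\]
Therefore $(Mz)_1=az_2$ and $(Mz)_2=bz_1$ with $a,b>0$. Comparing asymptotes gives $q=0$, and $\gamma_1=\gamma_2$ becomes the identity in (ii).

Conversely, under (ii), eliminating $z_2$ reduces the system to
\[
 \phi_1(z_1)-\phi_1(z_1+q_2/b)=q_1,\qquad z_1>\max(0,-q_2/b).
\]
If $q_2\ne0$, the left side has nowhere vanishing derivative, so there is at most one root and it is nondegenerate. If $q_2=0$, no root is isolated.
\end{proof}

\begin{lemma}[Rigidity of the Smoothing]\label{lem:rigid}
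Let $M\notin\Pzero$ be irreducible of order $n\ge3$. If $G$ has no fold, then every $\phi_i$ is exponential.
\end{lemma}

\begin{proof}
It suffices to treat $\phi_1$. We first show that $h_1$ is a polynomial of degree at most three.

\medskip
\noindent\textbf{Step 1: reduction to three variables.}
Put $L=\{4,\dots,n\}$. Locally $\cD$ is a graph over $(d_2,\dots,d_n)$, so it contains a point $d^0$ for which $M_{LL}+\diag d^0_L$ is invertible. Fix $d_L=d_L^0$, and let $R$ be the $3\times3$ Schur complement of this block in $M+\diag(0,0,0,d_L^0)$. Then $P$ is a nonzero constant times $\det(R+\diag(d_1,d_2,d_3))$.

The matrix $R$ is irreducible. Otherwise this determinant would be a product of two polynomials in disjoint nonempty sets of variables. One factor would vanish at $d^0$, and so would the partial derivatives in the variables of the other.

Let $r_1,r_2,r_3$ be the rows of $R$. From now on $v$ and $\lambda$ denote the first three coordinates of the kernel vectors. The remaining coordinates are fixed linear functions of $v$ and of $\lambda$, respectively. For every $v\in\R^3$ near its value at $d^0$, the choice $d_i=-\ip{r_i}{v}/v_i$ gives a point of $\cD$ with kernel vector $v$. On this open set of vectors $v$, equation \eqref{eq:nofoldG} reads
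\begin{equation}\label{eq:three}
 \sum_{i=1}^3\frac{\lambda_i}{v_i}\bigl(K_i(v)+v_iQ_i(v)\bigr)=0,
 \qquad K_i(v)=v_i^3\,h_i\Bigl(-\frac{\ip{r_i}{v}}{v_i}\Bigr),
\end{equation}
where the $Q_i$ are fixed quadratic forms accounting for the indices in $L$.

\medskip
\noindent\textbf{Step 2: differentiation.}
Put $\pi_i=e_i\times r_i$. Irreducibility of $R$ implies that $\pi_i\ne0$. It also implies that no two of these vectors are parallel, since $\pi_i\parallel\pi_j$ would put $r_i$ and $r_j$ in the span of $e_i$ and $e_j$. Let $\delta_i$ denote differentiation in the direction $\pi_i$. Then $\delta_iK_i=0$. Moreover
\[
 v_i(r_i+d_ie_i)=v_ir_i-\ip{r_i}{v}e_i=\pi_i\times v .
\]
Hence, whenever $\mu\ne0$ and $\sum_i\mu_i\pi_i$ is a multiple of $v$, we may take $\lambda_i=\mu_iv_i$ in \eqref{eq:three}.
\begin{itemize}
\item If the $\pi_i$ are independent, let $\mu_i$ be the coordinates of $v$ in this basis. Then $\sum_i\mu_iK_i$ is a polynomial of degree at most four. Applying $\delta_1\delta_2^2\delta_3^2$ gives $\delta_2^2\delta_3^2K_1=0$.
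\item If they are dependent, let $\mu$ be a constant vector with $\sum_i\mu_i\pi_i=0$ and $\mu_1\ne0$. Then $\sum_i\mu_iK_i$ is a polynomial of degree at most three. Applying $\delta_2^2\delta_3^2$ gives the same conclusion.
\end{itemize}
The third derivatives of $K(s,t)=s^3h_1(-t/s)$ are homogeneous of degree zero. So its fourth differential is annihilated by the radial vector $(s,t)$, and is a multiple of $(s\,dt-t\,ds)^4$. Computing $\partial_t^4K$ shows that the multiplier is $s^{-5}h_1^{(4)}(-t/s)$. Substituting $s=v_1$ and $t=\ip{r_1}{v}$, we obtain
\[
 0=\delta_2^2\delta_3^2K_1=v_1^{-5}\,h_1^{(4)}(d_1)\,\ip{\pi_1\times v}{\pi_2}^2\ip{\pi_1\times v}{\pi_3}^2 .
\]
The two inner products are nonzero linear forms in $v$, and $d_1$ is not constant. Thus $h_1^{(4)}$ vanishes on an interval. By analyticity, $h_1$ is a polynomial of degree at most three on all of $(0,\infty)$.

\medskip
\noindent\textbf{Step 3: the ends of the curve.}
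The point $(z,w)$ of the graph of $\phi_1$ with slope $-d$ is given by
\[
 z=\int_d^\infty\frac{dt}{h_1(t)},\qquad w=\int_0^d\frac{t\,dt}{h_1(t)} .
\]
Both integrals are finite. The first tends to infinity as $d\to0$, and the second as $d\to\infty$. Hence $h_1$ has a simple zero at $0$ and has degree exactly two. Since it is positive, $h_1(t)=t(\alpha+\beta t)$ with $\alpha,\beta>0$. Integration gives
\[
 e^{-\alpha z}=\frac{\beta d}{\alpha+\beta d},\qquad e^{-\beta w}=\frac{\alpha}{\alpha+\beta d},
\]
and these add up to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcp}]
By Lemma~\ref{lem:blocks} it suffices to prove, for irreducible $M$, that the family is tame under each of (i)--(iii) and splits otherwise. Lemma~\ref{lem:tame} handles (i), so let $M\notin\Pzero$. If $n=1$, then $M$ is negative, none of (i)--(iii) holds, and $G$ has a fold because \eqref{eq:nofoldG} fails. Let $n\ge2$.

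Suppose first that all $\phi_i$ are exponential, and put $\widetilde M=(\beta_iM_{ij}/\alpha_j)$. The pair $A=(\Id\;\,\Id)$, $B=(\Id\;\,\widetilde M^T)$ gives the systems
\[
 \kappa_i'e^{x_i}+\kappa_i''e^{(\widetilde Mx)_i}=y_i\qquad(1\le i\le n),
\]
which have roots only if $y>0$. The substitution $e^{-\alpha_iz_i}=\kappa_i'e^{x_i}/y_i$ turns such a system into $e^{-\alpha_iz_i}+e^{-\beta_i(Mz+q)_i}=1$, which is \eqref{eq:smooth}. Here $q$ depends continuously on $(\kappa,y)$, every $q$ occurs, and nondegeneracy is preserved. The pair is irreducible by Lemma~\ref{lem:separate}. Its polynomial $\Delta=\det(\diag c'+\diag(c'')\widetilde M)$ takes both signs on the positive orthant.

The two terms of equation $i$ have the same vector $a_k=e_i$. So the pair is linear exactly when there are affinely independent points $p_0,\dots,p_n$ and indices $t(i),j(i),k(i)$ with
\[
 e_i=p_{j(i)}-p_{t(i)},\qquad \widetilde M^Te_i=p_{k(i)}-p_{t(i)} .
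\]
The first equations make the arcs $t(i)\to j(i)$ a spanning tree, and every directed spanning tree arises in this way. The second say that row $i$ of $\widetilde M$ records the tree path from $t(i)$ to $k(i)$. Linearity is therefore equivalent to (iii). If (iii) holds, the family is tame by Lemma~\ref{lem:tame}. If it fails, the family splits by Theorem~\ref{thm:fold} and Lemma~\ref{lem:split}.

Under (ii) the family is tame by Lemma~\ref{lem:two}. It remains to consider the case in which (ii) fails and some $\phi_i$ is not exponential. Then $G$ has a fold, by Lemma~\ref{lem:two} if $n=2$ and by Lemma~\ref{lem:rigid} if $n\ge3$. So the family splits.
\end{proof}

\begin{remark}[Limits of the Classification]
Theorem~\ref{thm:lcp} does not extend to the unsmoothed problem, where generic uniqueness allows arbitrary signs. For any square matrix $N$, consider $\left(\begin{smallmatrix}0&\Id\\-N&0\end{smallmatrix}\right)$. A nonsingular principal submatrix must use the same index set $S$ in both halves, and its determinant is $\det N_{SS}$. If no entry of $q$ is zero, a solution in the corresponding complementary cone forces $S$ to be the set of negative entries in the first half of $q$. So the LCP has at most one solution for almost every $q$, whatever $N$ is.

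The free right-hand side in \eqref{eq:exp} is also essential to our proof. It is what confines $\lambda(s)$, and not just $\lambda(s)\zeta(s)$, to a plane in Step~2 of the proof of Theorem~\ref{thm:fold}. We make no claim about general families \eqref{eq:exp} with $y$ held fixed.
\end{remark}

\end{document}
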